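\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\osc}{osc}
\newcommand{\Capu}{{}_a^C D_t^{\alpha}}

\begin{document}

\title{A chain rule in norm for action functionals depending on fractional derivatives of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrangians containing Caputo derivatives of nonlinear functions were introduced because these derivatives obey no simple chain rule. We ask whether the rule survives at the level of the action, that is, whether the $L_p$ norms of $D^\alpha f(q)$ and $f'(q)D^\alpha q$ control each other. For convex differentiable $f$ and $1/\alpha<p<\infty$, we characterize each of the two inequalities by an elementary condition on the graph of $|f'|$. The main tool is a truncation theorem: the norm of $D^\alpha q_+$ is controlled by the values of $D^\alpha q$ on the set $\{q>0\}$ alone. As applications, we show that for $f(x)=x^2$ the two norms are equivalent exactly when $1/\alpha<p<\infty$, while for $f(x)=\ln x$ neither controls the other, for any $p$.
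\end{abstract}

\noindent\textbf{Keywords:} Fractional chain rule; fractional calculus of variations; Caputo derivative; truncation inequality

\section{Introduction}

Derivatives of non-integer order date from the first years of the differential calculus, and much of the classical linear theory has been extended to them \cite{SKM}. The chain rule is a notable loss. A fractional derivative of $f(q)$ at time $t$ depends on the whole past of $q$, and it cannot be computed from the values at $t$ of $q$ and of its fractional derivative.

In mechanics, fractional derivatives were used by Riewe \cite{Riewe}, and later by Lazo and Krumreich \cite{LK}, to write Lagrangians for dissipative systems. Lazo \cite{Lazo} and Lazo, Frederico and Carvalho-Neto \cite{LFC} then observed that the lack of a chain rule enlarges the supply of Lagrangians, since a term $\Capu f(q)$ cannot be rewritten as $f'(q)\,\Capu q$. The nonlinear examples of \cite{LFC} are built from half-derivatives of $x^2$ and of $\ln\dot x$.

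This observation concerns pointwise values, whereas an action is an integral. It is therefore natural to ask whether the two actions
\begin{equation}\label{actions}
\int_a^b\big|\Capu f(q)\big|^p\,dt
\qquad\text{and}\qquad
\int_a^b\big|f'(q)\,\Capu q\big|^p\,dt ,\qquad 0<\alpha<1,
\end{equation}
are comparable, with constants independent of the trajectory. If they are, they are finite on the same trajectories and bounded on the same families, and the classical chain rule may be used in a priori estimates. The difficulty is that the second action gives no weight to the times at which $f'(q)=0$, although the motion at those times is remembered ever after.

Several earlier results are close to this question. For convex $f$ one has the pointwise inequality
\begin{equation}\label{alik}
\Capu f(q)\le f'(q)\,\Capu q .
\end{equation}
See Alikhanov \cite{Alikhanov} and Carvalho-Neto and Fehlberg \cite{CF} for the square, Zacher \cite{Zacher} and Li and Liu \cite{LiLiu} for convex functions, and C\'ordoba and C\'ordoba \cite{CC} for the fractional Laplacian. Both sides of \eqref{alik} change sign, so it does not compare the actions \eqref{actions}. The chain rule of Christ and Weinstein \cite{CW} bounds a fractional derivative of $f(q)$ by a product of two norms, one of $f'(q)$ and one of the fractional derivative of $q$. By H\"older's inequality, a bound by the norm of the pointwise product is stronger. Similarly, the truncation $q\mapsto q_+$ is bounded on fractional Sobolev spaces of order less than one \cite{Strichartz,BM}, but that estimate uses the derivative of $q$ everywhere, including where $q\le0$. For the $L_1$ theory of the Riesz fractional gradient, Comi and Stefani \cite{CS} proved that a localized chain rule fails. Estimates by pointwise products are known for integer orders, for instance $\int|\dot x|^{2p}\le C\int|x\ddot x|^p$ for compactly supported $x$; see Ka\l amajska and Peszek \cite{KP} and Marbach \cite{Marbach}. To our knowledge, the comparison of the actions \eqref{actions} has not been studied.

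In the present work we settle it for convex $f$ and $1/\alpha<p<\infty$. We first prove that
\[
\big\|\Capu q_+\big\|_p\le C\,\big\|\mathbf 1_{\{q>0\}}\,\Capu q\big\|_p .
\]
This is a fractional substitute for the classical identity $\frac{d}{dt}q_+=\mathbf 1_{\{q>0\}}\dot q$. We then show that the first action in \eqref{actions} is controlled by the second if and only if, on every interval, the oscillation of $f$ is comparable to the area of the largest rectangle inscribed under the graph of $|f'|$. The opposite inequality holds if and only if the oscillation is comparable to the area of the circumscribed rectangle. The restriction $\alpha p>1$ is sharp: for $1<p\le1/\alpha$, the only nonconstant convex functions on $\mathbb R$ that satisfy the first inequality are the bi-Lipschitz ones.

Section \ref{sec:pre} collects the facts on Caputo derivatives and maximal functions that we need. The truncation theorem and the chain rules are proved in Section \ref{sec:main}. Section \ref{sec:ex} applies them to the nonlinearities of \cite{LFC}, and Section \ref{sec:con} contains our conclusions.

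\section{The Caputo Fractional Calculus and Maximal Functions}\label{sec:pre}

Throughout, $0<\alpha<1$, and $C$ denotes a constant that depends only on $\alpha$ and $p$. We write $\|\cdot\|_p$ for the norm of $L_p[a,b]$, which may be infinite, $x_\pm=\max(\pm x,0)$, and $\osc_Ev=\max_Ev-\min_Ev$. We also set
\[
\sigma=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}=\frac{\sin\pi\alpha}{\pi},
\qquad k(y)=\frac{\alpha}{\Gamma(1-\alpha)}\,y^{-1-\alpha}.
\]

\begin{definition}[Riemann--Liouville integral and Caputo derivative]
For $g\in L_1[a,b]$ and for an absolutely continuous function $v\in AC[a,b]$,
\[
{}_aJ_t^\alpha g=\frac1{\Gamma(\alpha)}\int_a^t(t-s)^{\alpha-1}g(s)\,ds,
\qquad \Capu v={}_aJ_t^{1-\alpha}\dot v .
\]
We abbreviate $\Capu v$ to $Dv$. We always put $v(t)=v(a)$ for $t<a$, and $Dv=0$ outside $[a,b]$.
\end{definition}

Fubini's theorem gives the Marchaud formula and the inversion formula (see \cite{SKM}):
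\begin{equation}\label{march}
Dv(t)=\int_{-\infty}^t\big(v(t)-v(s)\big)k(t-s)\,ds,
\qquad v(t)=v(a)+{}_aJ_t^\alpha Dv .
\end{equation}
The first holds, with absolute convergence, for almost every $t\le b$. The second does so for every $t\in[a,b]$, since ${}_aJ_t^\alpha|Dv|\le\|\dot v\|_1$. Writing $\Delta_yv(t)=v(t)-v(t-y)$, we obtain for $t\le b$ and $y>0$
\begin{equation}\label{incr}
\Delta_yv(t)=\frac1{\Gamma(\alpha)}\int_0^\infty\big[w^{\alpha-1}-(w-y)_+^{\alpha-1}\big]Dv(t-w)\,dw ,
\end{equation}
where $w_+^{\alpha-1}=0$ for $w\le0$. We put $\Phi_y(w)=|w_+^{\alpha-1}-(w-y)_+^{\alpha-1}|$ and note that
\begin{equation}\label{phi}
\Phi_y(w)\le Cy\,w^{\alpha-2}\qquad(w\ge2y).
\end{equation}
By differentiating $\big(\frac{t-\tau}{\tau-s}\big)^\alpha$ with respect to $\tau$, one also finds
\begin{equation}\label{poisson}
{}_cJ_t^\alpha\big[k(\cdot-s)\big]=\sigma\,\frac{(t-c)^\alpha}{(c-s)^\alpha\,(t-s)}\qquad(s<c<t).
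\end{equation}

Let $M$ be the uncentred Hardy--Littlewood maximal operator on $\mathbb R$. We use the following classical results.

\begin{theorem}[See \cite{Stein,FS,BS,HLP}]\label{classical}
Let $1<p<\infty$.
\begin{itemize}
\item[(i)] $M$ is bounded on $L_p(\mathbb R)$. If $|\mathcal K(w)|\le\mathcal K_0(|w|)$ with $\mathcal K_0$ nonincreasing, then $|\mathcal K*g|\le2\|\mathcal K_0\|_{L_1(0,\infty)}Mg$.
\item[(ii)] (Fefferman--Stein.) Let $g\in L_1[a,b]$ have mean value $\bar g$. Let $g^\sharp(t)$ be the supremum of $|Q|^{-2}\int_Q\int_Q|g(s)-g(s')|\,ds\,ds'$ over the intervals $Q$ with $t\in Q\subset[a,b]$. Then $\|g-\bar g\|_p\le C\|g^\sharp\|_p$.
\item[(iii)] If $\mathcal K(x,y)\ge0$ is homogeneous of degree $-1$, the integral operator with kernel $\mathcal K$ has norm at most $\int_0^\infty\mathcal K(1,y)y^{-1/p}dy$ on $L_p(0,\infty)$.
\end{itemize}
\end{theorem}

A special case of (i) is
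\begin{equation}\label{marc}
\int_\rho^\infty|g(s\pm y)|\,k(y)\,dy\le C\rho^{-\alpha}Mg(s)\qquad(\rho>0).
\end{equation}
We shall combine \eqref{marc} with duality, as in the classical treatment of the Marcinkiewicz integral.

For $\ell>0$ we split the Marchaud integral into a near part and a tail, $Dv=N_\ell v+T_\ell v$, where
\[
N_\ell v(t)=\int_0^\ell\Delta_yv(t)\,k(y)\,dy,\qquad
T_\ell v(t)=\int_\ell^\infty\Delta_yv(t)\,k(y)\,dy .
\]
The next lemma gathers standard estimates in the form in which we need them.

\begin{lemma}\label{basic}
Let $v\in AC[a,b]$.
\begin{itemize}
\item[(i)] $|T_\ell v|\le CM(Dv)$ on $[a,b]$, for every $\ell>0$.
\item[(ii)] (Hardy.) Let $1/\alpha<p<\infty$ and $g\in L_p(c,d)$. Put $H(t)={}_cJ_t^\alpha g$ for $t>c$ and $H(t)=0$ for $t\le c$. Then
\[
\Big\|\frac{H(t)}{(t-c)^\alpha}\Big\|_{L_p(c,d)}
+\Big\|\frac{H(t)-H(d)}{(d-t)^\alpha}\Big\|_{L_p(-\infty,d)}
+\frac{|H(d)|}{(d-c)^{\alpha-1/p}}\le C\|g\|_{L_p(c,d)} .
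\]
\item[(iii)] (Morrey.) Let $1/\alpha<p<\infty$, and let $v$ be nonconstant with $Dv\in L_p$. There is a function $G>0$ with $\|G\|_{L_p(\mathbb R)}\le C\|Dv\|_p$ and
\[
\osc_{[s,t]}v\le(t-s)^\alpha\min\{G(s),G(t)\}\qquad(s<t\le b).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{incr} and \eqref{poisson}, $T_\ell v(t)=\int_0^\infty\mathcal K(w)Dv(t-\ell w)\,dw$ with
$\mathcal K(w)=\sigma\,[w^\alpha-(w-1)_+^\alpha]/w$ (compare \cite[\S6]{SKM}). This kernel is decreasing and integrable, so Theorem \ref{classical}(i) applies.

(ii) For the first two terms apply Theorem \ref{classical}(iii) in the variables $t-c$ and $d-t$, respectively. The integrals that occur are $\int_0^1(1-y)^{\alpha-1}y^{-1/p}dy$ and $\int_0^\infty\Phi_1(y)y^{-1/p}dy$. They are finite because $p>1$ and $\alpha>1/p$. The third term is bounded by H\"older's inequality.

(iii) Let $r=(p+1/\alpha)/2$ and $\ell=t-s$. Let $s\le t'-y<t'\le t$ and $t_*\in\{s,t\}$. In formula \eqref{incr} for $\Delta_yv(t')$, the range $w<2\ell$ contributes at most $C\ell^{\alpha-1/r}\|Dv\|_{L_r(s-2\ell,t)}$, by H\"older's inequality. The range $w>2\ell$ contributes at most $C\ell^\alpha M(Dv)(t_*)$, by \eqref{phi}. We may therefore take $G=C(M|Dv|^r)^{1/r}$.
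\end{proof}

\section{A Truncation Theorem and the Chain Rule in Norm}\label{sec:main}

In this section $X\subset\mathbb R$ is an open interval and $f\in C^1(X)$ is convex. Concave functions are covered by a change of sign.

\begin{definition}[Chain rules in norm]
We say that $f$ satisfies the \emph{upper}, respectively the \emph{lower}, chain rule in $L_p$ if there is a constant $K$ such that
\begin{align}
\|Df(q)\|_p&\le K\,\|f'(q)\,Dq\|_p ,\label{U}\\
\text{respectively}\qquad\|f'(q)\,Dq\|_p&\le K\,\|Df(q)\|_p ,\label{L}
\end{align}
for all absolutely continuous $q:[a,b]\to X$. Here $Df(q)$ means $D(f\circ q)$.
\end{definition}

Both sides scale in the same way under an affine change of time, so $K$ does not depend on $[a,b]$.

\begin{definition}[Rectangle conditions]
The function $f$ satisfies the \emph{inner rectangle condition} $(\mathcal I)$ if there is $\kappa\ge1$ such that every compact interval $E\subset X$ contains a compact interval $E'$ with
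\[
\osc_Ef\le\kappa\,|E'|\min_{E'}|f'| .
\]
It satisfies the \emph{outer rectangle condition} $(\mathcal O)$ if there is $\kappa\ge1$ such that, for every compact interval $E\subset X$,
\[
|E|\max_E|f'|\le\kappa\,\osc_Ef .
\]
\end{definition}

\begin{remark}\label{OI}
Condition $(\mathcal O)$ implies $(\mathcal I)$. To see this, shrink $E$ without changing $\osc_Ef$ so that $f$ is monotone on it. We may suppose $\mu=\max_E|f'|>0$. The set $E'=\{x\in E:|f'(x)|\ge\mu/(2\kappa)\}$ is an interval, and
$\mu|E|/\kappa\le\osc_Ef\le\mu|E'|+\mu|E|/(2\kappa)$.
Hence $|E|\le2\kappa|E'|$, and $\osc_Ef\le\mu|E|\le4\kappa^2|E'|\min_{E'}|f'|$.
\end{remark}

\subsection{The truncation theorem}

We begin with the positive part. On each interval where $q>0$, the function $q$ is determined by $Dq$ and by its own past. The negative part of the past is not under our control. We shall see that it enters with a favourable sign, and that the influence of the earlier positive intervals is a strict contraction.

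\begin{theorem}[Truncation]\label{trunc}
If $1/\alpha<p<\infty$, then for every $q\in AC[a,b]$
\begin{equation}\label{T}
\|Dq_+\|_p\le C\,\|\mathbf 1_{\{q>0\}}Dq\|_p .
\end{equation}
\end{theorem}

\begin{proof}
Put $u=q_+$ and $h=\mathbf 1_{\{q>0\}}Dq$. We may assume that $h\in L_p$ and that $q$ has a zero. Let $\Omega$ be the set of $t\in(-\infty,b)$ such that $q(t)>0$ and $q$ has a zero in $(t,b]$. For $t\in\Omega$ let $t+\rho(t)$ be the first such zero, and set
\[
\psi(t)=\rho(t)^{-\alpha}u(t).
\]
The components of $\Omega$ are bounded intervals $(c,d)\subset[a,b]$ with $q(c)=q(d)=0$, together with one half-line $(-\infty,d)$ if $q(a)>0$. On each of them $\rho(t)=d-t$.

\emph{Step 1: an integral inequality for $\psi$.}
Let $c\in[a,b)$ be a zero of $q$. Comparing the Marchaud formulas with lower terminals $a$ and $c$, we get
${}_c^CD_t^\alpha q=Dq(t)+\int_{-\infty}^cq(s)k(t-s)\,ds$. If $q>0$ on $(c,t)$, the inversion formula then gives
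\begin{equation}\label{rep}
q(t)={}_cJ_t^\alpha\Big[h+\int_{-\infty}^cq(s)\,k(\cdot-s)\,ds\Big].
\end{equation}
Now let $(c,d)$ be a bounded component of $\Omega$ and $t\in(c,d)$. Put $H(t)={}_cJ_t^\alpha h$ and $\theta=(t-c)/(d-c)$. From \eqref{rep} we subtract $\theta^\alpha$ times the same identity at the point $d$, where $q(d)=0$. By \eqref{poisson},
\[
q(t)=H(t)-\theta^\alpha H(d)+\int_{-\infty}^c\Pi(t,s)\,q(s)\,ds,
\qquad
\Pi(t,s)=\sigma\frac{(t-c)^\alpha}{(c-s)^\alpha}\Big(\frac1{t-s}-\frac1{d-s}\Big).
\]
Since $\Pi\ge0$, replacing $q(s)$ by $u(s)$ can only increase the right-hand side. Therefore
\begin{equation}\label{ineq}
\psi\le\psi_0+P\psi\qquad\text{on }\Omega .
\end{equation}
Here $P$ is the integral operator on $\Omega$ with kernel $P(t,s)=\rho(t)^{-\alpha}\Pi(t,s)\rho(s)^\alpha$ if $t$ lies in a bounded component $(c,d)$ and $s<c$, and $P(t,s)=0$ otherwise. The function $\psi_0$ equals $(d-t)^{-\alpha}|H(t)-\theta^\alpha H(d)|$ on each bounded component, and equals $\psi$ on the half-line.

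On a bounded component, the inequality $1-\theta^\alpha\le(1-\theta)^\alpha$ gives
\[
\psi_0(t)\le\frac{|H(t)-H(d)|}{(d-t)^\alpha}+\frac{|H(d)|}{(d-c)^\alpha}.
\]
On the half-line, $\psi_0(t)=(d-t)^{-\alpha}(H(t)-H(d))$ with $H={}_aJ_t^\alpha h$. We apply Lemma \ref{basic}(ii) on each component and add the $p$-th powers, obtaining
\begin{equation}\label{psi0}
\|\psi_0\|_{L_p(\Omega)}\le C\|h\|_p .
\end{equation}

\emph{Step 2: $P$ is a strict contraction.}
Fix $t$ in a bounded component $(c,d)$ and let $z=(d-t)/(t-c)$. For $s\in\Omega$ with $s<c$ we have $\rho(s)\le c-s$. Hence
\begin{equation}\label{row}
\int_\Omega P(t,s)\,ds\le\sigma z^{-\alpha}\int_{-\infty}^c\Big(\frac1{t-s}-\frac1{d-s}\Big)ds
=\sigma z^{-\alpha}\ln(1+z)\le\frac{\sin\pi\alpha}{\pi\alpha}<1,
\end{equation}
where we used $\alpha\ln(1+z)\le\ln(1+z^\alpha)\le z^\alpha$.

Next fix $s\in\Omega$ and a component $(c,d)$ with $c>s$, and put $A=c-s$, $B=d-s$. Formula \eqref{poisson} and the law $J^{1-\alpha}J^\alpha=J^1$ give
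\[
\int_c^d\frac{\sigma\,(t-c)^\alpha}{(d-t)^\alpha A^\alpha(t-s)}\,dt
=\Gamma(1-\alpha)\int_c^dk(t-s)\,dt=A^{-\alpha}-B^{-\alpha}.
\]
Euler's beta integral gives
\[
\int_c^d\frac{\sigma\,(t-c)^\alpha}{(d-t)^\alpha A^\alpha B}\,dt
=\alpha A^{-\alpha}\Big(1-\frac AB\Big)\ge\alpha\,(A^{-\alpha}-B^{-\alpha}).
\]
Subtracting, we find $\int_c^dP(t,s)\,dt\le(1-\alpha)\rho(s)^\alpha(A^{-\alpha}-B^{-\alpha})$. The intervals $(A,B)$ that come from different components are disjoint and lie in $[\rho(s),\infty)$. So the sum of the numbers $A^{-\alpha}-B^{-\alpha}$ is at most $\rho(s)^{-\alpha}$, and
\begin{equation}\label{col}
\int_\Omega P(t,s)\,dt\le1-\alpha<1 .
\end{equation}
By \eqref{row}, \eqref{col} and Schur's test, $P$ has norm at most $\max\{1-\alpha,\sigma/\alpha\}<1$ both on $L_1(\Omega)$ and on $L_p(\Omega)$.

On a bounded component $I$ we have $\int_I\psi\le C|I|^{1-\alpha}\int_I|\dot q|$, and on the half-line $\psi=\psi_0\in L_p$. Thus $\psi\in L_1(\Omega)+L_p(\Omega)$, and $P^n\psi\to0$ in measure. Iterating \eqref{ineq}, we obtain $\psi\le\sum_{n\ge0}P^n\psi_0$ almost everywhere. By \eqref{psi0},
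\begin{equation}\label{hardy}
\|\psi\|_{L_p(\Omega)}\le C\|h\|_p .
\end{equation}

\emph{Step 3: the estimate of $Du$.}
For $t\in[a,b]$ let
\[
W(t)=\int_{\{s\in\Omega\,:\,s+\rho(s)\le t\}}u(s)\,k(t-s)\,ds .
\]
If $\varphi\ge0$ is supported in $[a,b]$, then \eqref{marc} gives $\int W\varphi\le C\int_\Omega\psi\,M\varphi$. By duality and \eqref{hardy}, $\|W\|_p\le C\|h\|_p$.

At almost every $t$ with $q(t)\le0$, the Marchaud formula gives $Du(t)=-W(t)$. At almost every $t$ such that $q>0$ on $[a,t]$, we have $Du(t)=h(t)$. It remains to consider the maximal intervals $(c,d)\subset[a,b]$ on which $q>0$ and for which $q(c)=0$. The last of these may have $d=b$ and $q(b)>0$. On such an interval,
\[
Du=h-R,\qquad R(t)=\int_{-\infty}^cq_-(s)\,k(t-s)\,ds ,
\]
and \eqref{rep} reads $q(t)={}_cJ_t^\alpha[h+W-R]$. Now $q(t)>0$, and $R$ is nonnegative and nonincreasing. Consequently
\[
\frac{(t-c)^\alpha}{\Gamma(1+\alpha)}\,R(t)\le{}_cJ_t^\alpha R\le{}_cJ_t^\alpha\big[\,|h|+W\big].
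\]
Lemma \ref{basic}(ii) gives $\|R\|_{L_p(c,d)}\le C\||h|+W\|_{L_p(c,d)}$. Adding the $p$-th powers over these disjoint intervals, we obtain \eqref{T}.
\end{proof}

\begin{remark}
The one-sided character of the Caputo derivative is essential. For $q(t)=(1-t^2)_+^{\alpha/2}$, the function $(-\Delta)^{\alpha/2}q$ is constant on $(-1,1)$ \cite{Getoor}, and it has size $(|t|-1)^{-\alpha/2}$ just outside this interval. The analogue of \eqref{T} for the fractional Laplacian therefore fails when $p\ge2/\alpha$.
\end{remark}

\subsection{The upper chain rule}

A convex function is a superposition of truncations, but the triangle inequality is too wasteful to pass from \eqref{T} to \eqref{U}. The next lemma allows us to replace the sum over the levels by a supremum. Its second hypothesis is only a bound from above, which is what convexity provides.

\begin{lemma}[One-sided criterion]\label{crit}
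Let $1<p<\infty$, $F\in AC[a,b]$ and $0\le g\in L_p(\mathbb R)$. Suppose that
\begin{itemize}
\item[(a)] $|\Delta_yF(t)|\le(\Phi_y*g)(t)$ for all $t\le b$ and $y>0$;
\item[(b)] for each $\ell>0$, $N_\ell F\le Mg$ almost everywhere in $[a,b]$.
\end{itemize}
Then $\|DF\|_p\le C\|g\|_{L_p(\mathbb R)}$.
\end{lemma}

\begin{proof}
We first show that, for $0<y\le\ell$, $d\le b$ and $t_*\in[d-\ell,d]$,
\begin{equation}\label{avg}
\int_0^\ell z^{-\alpha}|\Delta_yF(d-z)|\,dz\le C\ell\,Mg(t_*).
\end{equation}
By (a), the left-hand side is at most $(\mathcal K*g)(d)$, where $\mathcal K(w)=\int_0^\ell z^{-\alpha}\Phi_y(w-z)\,dz$. This kernel vanishes for $w\le0$. It is at most $2/\sigma$ by the beta integral, and at most $C(w/\ell)^{\alpha-2}$ for $w\ge3\ell$ by \eqref{phi}. Hence $\mathcal K(w+d-t_*)\le C(1+|w|/\ell)^{\alpha-2}$, and \eqref{avg} follows from Theorem \ref{classical}(i).

Now let $Q=[d-\ell,d]\subset[a,b]$ and $t_*\in Q$. We have $\int_Q\Delta_yF\,dt=\int_0^y\Delta_\ell F(d-z)\,dz$. Multiplying by $k(y)$, integrating over $0<y<\ell$ and using \eqref{avg}, we get $|\int_QN_\ell F|\le C\ell\,Mg(t_*)$. Since $|x|=2x_+-x$ and $Mg\le MMg$, hypothesis (b) yields
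\begin{equation}\label{near}
\int_Q|N_\ell F|\,dt\le C\ell\,MMg(t_*).
\end{equation}
For the tail, let $0<y\le\ell$ and write
\[
T_\ell F(t)-T_\ell F(t-y)=\int_\ell^\infty\big(\Delta_yF(t)-\Delta_yF(t-w)\big)k(w)\,dw .
\]
Applying \eqref{avg} on a translate of $Q$, we have $\int_Q|\Delta_yF(t-w)|\,dt\le C\ell^{1+\alpha}Mg(t_*-w)$ for every $w\ge0$. By \eqref{marc},
\begin{equation}\label{far}
\int_Q|T_\ell F(t)-T_\ell F(t-y)|\,dt\le C\ell\,MMg(t_*).
\end{equation}
We integrate \eqref{far} over $0<y<\ell$ and combine it with \eqref{near}. This gives $(DF)^\sharp\le C\,MMg$ on $[a,b]$.

Finally, for $\ell=b-a$,
\[
\int_a^bDF\,dt=\frac1{\Gamma(1-\alpha)}\int_0^\ell z^{-\alpha}\Delta_\ell F(b-z)\,dz .
\]
By \eqref{avg}, the mean of $DF$ is at most $C\inf_{[a,b]}Mg$ in absolute value. The lemma now follows from Theorem \ref{classical}(i) and (ii).
\end{proof}

\begin{theorem}[Upper chain rule]\label{upper}
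Let $1/\alpha<p<\infty$. Then \eqref{U} holds if and only if $f$ satisfies $(\mathcal I)$, and in that case one can take $K=C\kappa$. Condition $(\mathcal I)$ is necessary for \eqref{U} for every $1\le p\le\infty$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} If $f$ is not monotone, it has a minimum point $x_0$, and
\[
f(x)=f(\max\{x,x_0\})+f(\min\{x,x_0\})-f(x_0).
\]
The first two terms are monotone convex $C^1$ functions. They satisfy $(\mathcal I)$ with the same $\kappa$, and their derivatives are bounded in modulus by $|f'|$. Using also the reflection $x\mapsto-x$, we may thus assume that $f$ is nondecreasing.

Let $F=f(q)$ and $h=f'(q)Dq$, and assume $h\in L_p$. Since $f'$ is continuous and nondecreasing, for each $j\in\mathbb Z$ there is a real number $\lambda_j$ such that, for $x$ in the range of $q$,
\[
f'(x)>2^j\iff x>\lambda_j .
\]
Put $u_j=(q-\lambda_j)_+$ and $g=|h|+\sup_j2^j|Du_j|$. By Theorem \ref{trunc},
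\[
\sum_j2^{jp}\|Du_j\|_p^p\le C\int_a^b|Dq|^p\sum_{j:\,2^j<f'(q)}2^{jp}\,dt\le C\|h\|_p^p .
\]
Hence $\|g\|_{L_p(\mathbb R)}\le C\|h\|_p$. It remains to check the hypotheses of Lemma \ref{crit} for the function $C\kappa g$.

For (a), suppose that $\Delta_yF(t)\ne0$. Apply $(\mathcal I)$ to the interval $E$ with endpoints $q(t-y)$ and $q(t)$, and choose $j$ with $2^j<\min_{E'}f'\le2^{j+1}$. Then $E'\subset E\cap(\lambda_j,\infty)$, so $|E'|\le|\Delta_yu_j(t)|$. By \eqref{incr},
\[
|\Delta_yF(t)|\le\kappa\,2^{j+1}|\Delta_yu_j(t)|\le C\kappa\,(\Phi_y*g)(t).
\]

For (b), convexity gives $N_\ell F(t)\le f'(q(t))N_\ell q(t)$, which suffices if $f'(q(t))=0$. Otherwise choose $j$ with $2^j<f'(q(t))\le2^{j+1}$. Then $u_j(t)=q(t)-\lambda_j$, while $u_j\ge q-\lambda_j$ everywhere. Hence $T_\ell q(t)\ge T_\ell u_j(t)$. By Lemma \ref{basic}(i), for almost every such $t$,
\[
N_\ell F(t)\le h(t)-f'(q(t))\,T_\ell u_j(t)\le|h(t)|+C2^jM(Du_j)(t)\le CMg(t).
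\]

\emph{Necessity.} Let \eqref{U} hold for some $1\le p\le\infty$, and take $[a,b]=[0,1]$. Consider first a nondegenerate interval $E=[x,y]$ on which $f'<0$, so that $|f'|$ is nonincreasing on $E$. Put
\[
m=\osc_Ef,\qquad A=\max_{z\in E}\,(z-x)|f'(z)| .
\]
Thus $A=|E'|\min_{E'}|f'|$ for some $E'=[x,z]$. Define $q:[0,1]\to E$ by $f(q(t))=f(x)-mt$. Then
\[
\|Df(q)\|_p\ge\|Df(q)\|_1=m/\Gamma(3-\alpha).
\]
For $s<t$ we have $0\le|f'(q(t))|\,\dot q(s)\le m$, and also $|f'(q(t))|\int_0^t\dot q\,ds\le A$. Splitting the integral that defines $Dq(t)$ at $t-s=\delta$, with $\delta=A/m$, we get
\[
|f'(q(t))\,Dq(t)|\le C\big(m\delta^{1-\alpha}+A\delta^{-\alpha}\big)\le Cm^\alpha A^{1-\alpha}.
\]
So \eqref{U} forces $m\le(CK)^{1/(1-\alpha)}A$. Intervals on which $f'>0$ are treated by reflection. For an arbitrary $E$, convexity shows that $\osc_Ef$, if positive, is the supremum of the oscillations over the compact subintervals on which $f'$ has no zero. Condition $(\mathcal I)$ follows.
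\end{proof}

\subsection{The lower chain rule}

\begin{theorem}[Lower chain rule]\label{lower}
Let $1/\alpha<p<\infty$. Then \eqref{L} holds if and only if $f$ satisfies $(\mathcal O)$, and in that case one can take $K=C\kappa^2$. Condition $(\mathcal O)$ is necessary for \eqref{L} for every $1\le p\le\infty$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $F=f(q)$ and assume $DF\in L_p$. If $F$ is constant, then either $q$ is constant or $f'(q)=0$, and there is nothing to prove. Otherwise let $G$ be given by Lemma \ref{basic}(iii) for $v=F$.

For $s<t\le b$ write $x=q(s)$ and $y=q(t)$, and let $E$ be the interval with endpoints $x$ and $y$. The path $q$ covers $E$ during $[s,t]$, so $(\mathcal O)$ gives
\begin{equation}\label{time}
|x-y|\max_E|f'|\le\kappa\,(t-s)^\alpha\min\{G(s),G(t)\}.
\end{equation}
By \eqref{march} and Taylor's formula, the defect in \eqref{alik} is
\begin{equation}\label{defect}
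f'(q(t))\,Dq(t)-DF(t)=\int_{-\infty}^t\mathcal B(x,y)\,k(t-s)\,ds,
\end{equation}
where
\[
\mathcal B(x,y)=f(x)-f(y)-f'(y)(x-y)=\int_E|x-\lambda|\,df'(\lambda)\ge0 .
\]
Let $R_1(t)$ be the part of the integral \eqref{defect} in which $|f'(y)|\le2\kappa|f'(x)|$, and let $R_2(t)$ be the rest.

In $R_1$, the pairs with $f'(x)=0$ contribute nothing. For the other pairs, every $\lambda\in E$ belongs to the set
\[
\Lambda(s)=\{\lambda\in X:|f'(\lambda)|\le2\kappa|f'(x)|\},
\]
whose measure with respect to $df'$ is at most $4\kappa|f'(x)|$. By \eqref{time}, every $\lambda\in E$ also satisfies $(t-s)^\alpha\ge|x-\lambda||f'(x)|/(\kappa G(s))$. Let $\varphi\ge0$ be supported in $[a,b]$. Integrating first in $t$ and using \eqref{marc}, we find
\[
\int R_1\varphi\,dt\le C\int_{\{s<b\,:\,f'(q(s))\ne0\}}M\varphi(s)\int_{\Lambda(s)}\frac{\kappa\,G(s)}{|f'(q(s))|}\,df'(\lambda)\,ds
\le C\kappa^2\int_{\mathbb R}G\,M\varphi\,ds .
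\]
By duality, $\|R_1\|_p\le C\kappa^2\|DF\|_p$.

For $R_2$, fix $t$, and hence $y$. The set $S=\{x\in X:2\kappa|f'(x)|<|f'(y)|\}$, if nonempty, is an interval at a distance $\delta>0$ from $y$. For $x\in S$ we have $|f'|\le|f'(y)|$ on $E$, and $|f'|\le|f'(y)|/(2\kappa)$ outside a part of $E$ of length $\delta$. Thus $(\mathcal O)$ gives
\[
|x-y|\,|f'(y)|\le\kappa\osc_Ef\le\kappa\delta|f'(y)|+\tfrac12|x-y|\,|f'(y)| ,
\]
so that $\delta\le|x-y|\le2\kappa\delta$. With $m=\delta|f'(y)|$ we obtain $\mathcal B(x,y)\le2|f'(y)||x-y|\le4\kappa m$. Moreover $(t-s)^\alpha\ge m/(\kappa G(t))$ by \eqref{time}. Integration of $k$ over this range gives $R_2(t)\le C\kappa^2G(t)$. Together with \eqref{defect}, the two estimates prove \eqref{L}.

\emph{Necessity.} Let \eqref{L} hold for some $1\le p\le\infty$, and take $[a,b]=[0,1]$. Label the endpoints $x,y$ of $E$ so that $|f'(y)|=\max_E|f'|$. For $\varepsilon>0$ put $V(z)=\int_x^z(|f'|+\varepsilon)$, and define $q$ by $V(q(t))=\min\{2t,1\}V(y)$. Then $|\frac d{dt}f(q)|\le2|V(y)|\le4\osc_Ef+2\varepsilon|E|$, and therefore
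\[
|Df(q)|\le C(\osc_Ef+\varepsilon|E|).
\]
On the other hand, $q$ is monotone and equals $y$ on $(\frac12,1)$. On that interval $|f'(q)Dq|\ge|f'(y)||E|/\Gamma(1-\alpha)$. Inserting these bounds into \eqref{L} and letting $\varepsilon\to0$, we obtain $(\mathcal O)$.
\end{proof}

Theorems \ref{upper} and \ref{lower}, together with Remark \ref{OI}, answer the question of the Introduction.

\begin{corollary}[Equivalence of the actions]\label{equiv}
Let $1/\alpha<p<\infty$. Each of the actions \eqref{actions} is bounded by a constant multiple of the other if and only if $f$ satisfies $(\mathcal O)$. In particular, within this range the answer depends neither on $\alpha$ nor on $p$.
\end{corollary}

\subsection{The range $\alpha p\le1$}

When $\alpha p\le1$, the time during which a trajectory makes a very fast transition contributes negligibly to either action. This imposes a much stronger restriction on $f$.

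\begin{theorem}[Sharpness of the exponent]\label{sub}
Let $1\le p\le1/\alpha$. If \eqref{U} holds, then
\begin{equation}\label{chord}
|f(y)-f(x)|\le K\,|f'(y)|\,|y-x|\qquad(x,y\in X).
\end{equation}
In particular, \eqref{U} fails for every nonconstant $f$ with a critical point. If $X=\mathbb R$ and $1<p\le1/\alpha$, then \eqref{U} holds if and only if $\sup|f'|\le\kappa\inf|f'|$ for some $\kappa$.
\end{theorem}

\begin{proof}
On $[0,1]$, let $q$ move linearly from $x$ to $y$ during $[0,\varepsilon]$ and then stay at $y$. For $v=q$ and for $v=f(q)$, the derivative $\dot v$ is $O(1/\varepsilon)$ and is supported in $[0,\varepsilon]$. Hence $Dv=O(\varepsilon^{-\alpha})$ on $(0,2\varepsilon)$, and
\[
Dv(t)=\frac{v(1)-v(0)}{\Gamma(1-\alpha)}\,t^{-\alpha}+O(\varepsilon t^{-1-\alpha})\qquad(2\varepsilon<t<1).
\]
Both $O$-terms have $L_p$ norm $O(\varepsilon^{1/p-\alpha})$. As $\varepsilon\to0$, this is negligible compared with $\|t^{-\alpha}\|_{L_p(2\varepsilon,1)}$, which has a positive limit if $\alpha p<1$ and diverges if $\alpha p=1$. Dividing \eqref{U} by this norm and passing to the limit, we obtain \eqref{chord}.

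If $X=\mathbb R$, we let $x\to\pm\infty$ in \eqref{chord}. Since $f'$ is monotone, this gives $\sup|f'|\le K|f'(y)|$ for all $y$.

Conversely, suppose $\mu=\sup|f'|\le\kappa\inf|f'|$. Then $|\Delta_yf(q)|\le\mu|\Delta_yq|$ and $N_\ell f(q)\le\mu|N_\ell q|$. By \eqref{incr} and Lemma \ref{basic}(i), Lemma \ref{crit} applies with $g=C\mu|Dq|$. Since $g\le C\kappa|f'(q)Dq|$, we obtain \eqref{U}.
\end{proof}

The same trajectories, with $x=1$ and $y=0$, show that \eqref{T} fails for $1\le p\le1/\alpha$.

\section{The Nonlinearities of the Jerk Lagrangians}\label{sec:ex}

We now apply the theorems to three cases. The first two contain the functions used in the Lagrangians of \cite[Section 4]{LFC}. The third shows that the two chain rules are different properties.

\subsection{Example 1: the square and higher powers}

Let $f(x)=|x|^r$ on $\mathbb R$, with $r>1$. Given $E$, let $y$ be an endpoint of largest modulus, so that $|E|\le2|y|$. On the quarter of $E$ adjacent to $y$, the function $f$ is monotone and $|f'|\ge2^{1-r}|f'(y)|$. Hence $(\mathcal O)$ holds with $\kappa=2^{r+1}$. By Corollary \ref{equiv}, for $1/\alpha<p<\infty$,
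\begin{equation}\label{power}
\int_a^b\big|\Capu|x|^r\big|^p\,dt\asymp\int_a^b|x|^{(r-1)p}\,\big|\Capu x\big|^p\,dt ,
\end{equation}
with constants depending only on $\alpha$, $p$ and $r$. No condition is needed on the sign or on the boundary values of the trajectory $x$.

The same equivalence holds with $|x|^{r-1}x=x_+^r-x_-^r$ in place of $|x|^r$, and thus for all positive integer powers. The upper bound follows by applying Theorem \ref{upper} to $x_\pm^r$. The lower bound follows from \eqref{power} and the inequality $\|D|F|\|_p\le C\|DF\|_p$, which is a consequence of \eqref{T}.

The range of $p$ in \eqref{power} is exact. For $1\le p\le1/\alpha$, inequality \eqref{U} fails by Theorem \ref{sub}, since $f'(0)=0$. For $p=\infty$, take $x(t)=(1+\varepsilon-t)^{\alpha/r}$ on $[0,1]$. Then
\[
|Dx(t)|\le C\int_0^\infty(1+\varepsilon-t+y)^{\alpha/r-1}y^{-\alpha}dy=C_r\,(1+\varepsilon-t)^{\alpha/r-\alpha},
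\]
so $x^{r-1}Dx$ is bounded uniformly in $\varepsilon$. But $D(x^r)$ is continuous, and
\[
|D(x^r)(1)|=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1(\varepsilon+y)^{\alpha-1}y^{-\alpha}dy\longrightarrow\infty\qquad(\varepsilon\to0).
\]
In particular, the norms of ${}_a^CD_t^{1/2}x^2$ and $2x\,{}_a^CD_t^{1/2}x$ are equivalent exactly for $2<p<\infty$. Lagrangians that are quadratic in half-derivatives, such as those of \cite{LFC}, correspond to the excluded endpoint.

For $r=2$ and $1/\alpha<p<\infty$, formulas \eqref{defect} and \eqref{power} bound the defect in Alikhanov's inequality:
\[
\Big\|\int_{-\infty}^t\frac{(x(t)-x(s))^2}{(t-s)^{1+\alpha}}\,ds\Big\|_p\le C\,\big\|x\,\Capu x\big\|_p .
\]
This is a fractional counterpart of the inequality $\int|\dot x|^{2p}\le C\int|x\ddot x|^p$. Furthermore, by \eqref{power}, \eqref{incr} and H\"older's inequality, every absolutely continuous solution of the degenerate equation $x\,\Capu x=h$ satisfies
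\[
|x(t)^2-x(s)^2|\le C\,\|h\|_p\,|t-s|^{\alpha-1/p},
\]
however often it vanishes or changes sign.

\subsection{Example 2: the logarithm}

Let $f(x)=-\ln x$ on $(0,\infty)$. Every interval $E'=[x,y]$ satisfies $|E'|\min_{E'}|f'|=(y-x)/y<1$, whereas the oscillation of $f$ is unbounded. So $(\mathcal I)$ fails, and by Remark \ref{OI} so does $(\mathcal O)$. We apply the necessity parts of Theorems \ref{upper} and \ref{lower} with $q=\dot x>0$. They show that neither of the quantities
\[
\big\|\Capu\ln\dot x\big\|_p\qquad\text{and}\qquad\big\|\dot x^{-1}\,\Capu\dot x\big\|_p
\]
is bounded by a constant multiple of the other, for any $0<\alpha<1$ and any $1\le p\le\infty$. Both are invariant under the scalings $x\mapsto e^{\varepsilon}x$ considered in \cite{LFC}, but they define inequivalent actions.

\subsection{Example 3: functions that satisfy only the upper rule}

For $f(x)=e^x$ and $E=[x,y]$, the choice $E'=E\cap[y-1,y]$ gives $(\mathcal I)$ with $\kappa=e$. Condition $(\mathcal O)$ fails on long intervals.

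The powers $x^r$ on $(0,\infty)$ with $r<1$ and $r\ne0$ behave in the same way. For $(\mathcal I)$, take $E'=E$ if $y\le2x$. If $y>2x$, take $E'=[y/2,y]$ when $r>0$ and $E'=[x,2x]$ when $r<0$. Condition $(\mathcal O)$ fails on $[\varepsilon,1]$ as $\varepsilon\to0$.

For $1/\alpha<p<\infty$, all these functions therefore satisfy \eqref{U} but not \eqref{L}. Among the primitives of the powers on $(0,\infty)$, the logarithm is the only one for which \eqref{U} fails in this range.

\section{Conclusions}\label{sec:con}

We have determined how much of the classical chain rule remains when the Caputo derivative of a convex function is placed inside an action with exponent $1/\alpha<p<\infty$. The upper rule is equivalent to the inner rectangle condition. The lower rule, and with it the equivalence of the two actions, is equivalent to the outer one. The upper rule rests on the truncation theorem, which shows that the Caputo derivative, although nonlocal, localizes in norm to the set where the trajectory is positive. This localization fails for $\alpha p\le1$.

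Our results do not cover general nonconvex functions or vector-valued trajectories. For the former, a natural first step is to decide whether the truncation of $q$ between two levels is controlled by the values of $\Capu q$ at the times when $q$ lies between them. The proof of Theorem \ref{trunc} does not apply there, because the past then acts with both signs. For $\alpha p\le1$ we have not characterized the lower rule, nor the upper rule when $X\ne\mathbb R$ or $p=1$.

\end{document}
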